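# The Shrinkage Exponent of Axis-Aligned Trees and Forest Inference Adaptive to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinkage of a sub-sampled kernel is the distance from the target point to the farthest observation that receives weight. We ask how small it can be for axis-aligned trees grown on $s$ points in $\mathbb R^D$, when $D$ is arbitrary and the covariate law is only known to be doubling, with dimension $d$, at the target. We give a splitting rule whose expected shrinkage is $O(s^{-1/d})$, as for nearest neighbors. With probability $1-\delta$ its shrinkage is at most $s^{-1/d}\delta^{-\max\{1/2,\,1-1/d\}-o(1)}$. For every integer $d$, no splitting rule has a smaller exponent of $1/\delta$. The resulting forest estimates conditional moment models at the rate $n^{-1/(d+2)}$ and, when undersmoothed, is asymptotically normal, uniformly in $D$. The balanced trees assumed in the standard theory of forest inference cannot do this: they have no polynomial rate that depends on $d$ alone.

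## 1 Introduction

Regression functions, conditional quantiles and heterogeneous treatment effects are all solutions $\theta(x)\in\mathbb R^p$ of a conditional moment equation
$$\mathbf E[\psi(Z;\theta(x))\mid X=x]=0,\qquad X\in\mathbb R^D .$$
A common estimator solves a weighted empirical version of this equation, with weights that average a base kernel over sub-samples of size $s$. In the random forests of Wager and Athey (2018) and Athey et al. (2019), the base kernel comes from a tree that splits one coordinate at a time. The guarantees for these forests deteriorate with $D$.

Khosravi, Lewis and Syrgkanis (2019), henceforth KLS, reduce the analysis of such estimators to two properties of the base kernel, shrinkage and incrementality. They use shrinkage in two forms. Its mean $\epsilon(s)$ controls the bias, and its $(1-\delta)$-quantile $\epsilon(s,\delta)$ enters their normality theorem. For nearest neighbors under intrinsic dimension $d$, they prove
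$$\epsilon(s)=O(s^{-1/d}),\qquad \epsilon(s,\delta)=O\big(s^{-1/d}\log^{1/d}(1/\delta)\big),$$
and they note that forests have no comparable theory.

Their framework suggests an extremal question. *What is the best shrinkage, in each of the two senses, that any axis-aligned tree can guarantee uniformly in $D$?* A nearest neighbor search uses all coordinates at once and is run afresh for each target. A tree must fix one partition into boxes before it sees the target, and one unlucky cut can separate the target from all of its neighbors.

The two senses have different answers. Axis alignment costs only a constant factor in expectation. In probability, it replaces the logarithm by
$$(1/\delta)^{1/q_d+o(1)},\qquad q_d=\min\Big\{2,\ \frac d{d-1}\Big\},\quad q_1=2 .$$

We first construct a splitting rule that keeps thresholds away from the faces of the bounding boxes of heavy clusters, at all scales at once. On a fixed sample with $d$-dimensional growth around the target, the ratio of the leaf distance to the nearest neighbor distance has bounded moments of every order $q<q_d$ (Theorem 1). The rule uses neither $d$ nor the target.

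Second, we pass to random samples (Theorem 2) and prove that no rule improves on $q_d$ (Theorem 3). One consequence is that the shrinkage hypothesis in the normality theorem of KLS cannot hold uniformly in $D$ for any tree rule when $d\ge2$.

Third, we show that inference is possible nonetheless. Our trees have incrementality of order $1/s$, and the forest is asymptotically normal for the same sub-sample sizes as nearest neighbors (Theorem 4). Splits may be guided by the outcomes of a separate sample.

Finally, we identify two obstacles. Trees whose splits must be balanced can converge more slowly than any prescribed power of $n$ (Theorem 5). The weaker homogeneity condition that suffices for nearest neighbors does not give any tree the rate $s^{-1/d}$ (Proposition 2).

The closest earlier results come from explainable clustering. Applied to a sub-sample, the algorithm of Makarychev, Papanikolaou and Shan (2025) gives $\epsilon(s)=O(s^{-1/d}\log^{5/4}s\,\log\log s)$. Markov's inequality then gives the exponent $1$ for $1/\delta$. Under doubling at the target, we remove the logarithms and find the optimal exponent. Our positive results concern the rule constructed here, and we make no claim about CART.

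**Structure of the paper.** §2 defines the estimator and the splitting rule, and §3 lists the assumptions. §4 treats one tree on a fixed sample. §5 contains the statistical results and the lower bounds. Related work, including the ideas we borrow, is in Appendix A, and the proofs follow it.

## 2 Preliminaries

We observe i.i.d. $Z_i=(X_i,Y_i)$, $i\le n$, and write $\mu$ for the law of $X$. Norms are Euclidean and $B(y,r)$ is the closed ball. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Sub-Sampled Forest Estimation

A *cut* $(j,\tau)$ divides $\mathbb R^D$ into $\{y_j\le\tau\}$ and $\{y_j>\tau\}$. A *tree rule* takes a sub-sample and independent randomness, and returns a binary tree of cuts in which every leaf contains a sample point. It does not see the target $x$. Write $S$ for the covariates of the sub-sample. The kernel $K(x,X_i,S)$ is uniform on the sample points in the leaf of $x$.

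Let $\rho$ be the largest distance from $x$ to a sample point in its leaf, and let $\rho_0=\operatorname{dist}(x,S)$. For an i.i.d. sub-sample of size $s$ we set, following KLS,
$$\epsilon(s)=\mathbf E\rho,\qquad \epsilon(s,\delta)=\inf\{r:\Pr(\rho>r)\le\delta\},\qquad \eta(s)=\mathbf E\big[\mathbf E[K(x,X_1,S)\mid X_1]^2\big].$$
The last quantity is the incrementality. The expected shrinkage of the nearest neighbor is $\epsilon_{\rm NN}(s)=\mathbf E\rho_0$.

The forest draws $T$ independent uniform subsets of size $s$ and grows a tree on each. Let $w_i$ be the average weight of observation $i$ over the trees, so that $\sum_iw_i=1$. We take $\psi$ to be a subgradient of a convex loss $\ell$, and let
$$\hat\theta\in\arg\min_\theta\sum_{i=1}^n w_i\,\ell(Z_i;\theta).$$

### 2.2 The Splitting Rule

We identify a node with the sample points $A\subseteq S$ that it contains. Let $N(y,r)$ count the points of the whole sub-sample $S$ in $B(y,r)$, with multiplicity.

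**Algorithm 1 (cut measure of a node $A$ of diameter $R>0$).** Break all ties lexicographically.

1. **Anchor.** Let $a$ be the first point of $A$. Declare $\{a\}$ a *group* of weight $1$.
2. **Groups.** For each $l\ge1$, put $r_l=2^{-l}R$ and scan $A$ in decreasing order of $N(\cdot,r_l)$. Keep a point if it is farther than $2r_l$ from all points already kept at this level. Each kept point $y$ defines a group $Q=A\cap B(y,2r_l)$ of weight
$$p_Q=\frac1{l(l+1)}\cdot\frac{N(y,r_l)}{\sum_{y'\text{ kept}}N(y',r_l)} .$$
3. **Density.** For each coordinate $j$, let
$$g_j(\tau)=\inf_Q\ \frac1{p_Q}\operatorname{dist}\Big(\tau,\ \big\{\min_{y\in Q}y_j,\ \max_{y\in Q}y_j\big\}\Big).$$
Let $\nu_A$ be the measure with density $g_j(\tau)/R^2$ on the cuts $(j,\tau)$ that split $A$.

The group weights sum to $2$. Once $2r_l$ is smaller than every positive distance in $S$, later levels repeat the same groups with smaller weights. Only finitely many levels therefore matter, and $g_j$ is piecewise linear. Write $|\nu_A|$ for the total mass of $\nu_A$.

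**Definition 1.** A rule is *$\kappa$-admissible* if it splits every node of positive diameter and, given the cuts at its ancestors, the cut at $A$ has a density between $1/\kappa$ and $\kappa$ with respect to $\nu_A/|\nu_A|$. This density may depend on $S$, as an unordered collection, and on a separate independent sample. It may not depend on $Y_1,\dots,Y_n$.

Drawing directly from $\nu_A/|\nu_A|$ is a $1$-admissible tree rule with no tuning parameter. One may also draw $m$ independent candidates, take the first with probability $\pi$, and otherwise take the one that scores best on the separate sample. This has $\kappa=\max\{m,1/\pi\}$. We always condition on the separate sample if there is one.

### 2.3 Local intrinsic dimension

**Definition 2.** For $C_0,d\ge1$, the measure $\mu$ is *$(C_0,d)$-doubling at $x$* if
$$\mu(B(x,r'))\le C_0\,(r'/r)^d\,\mu(B(x,r))\qquad\text{for all }0<r\le r' .$$

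Only balls centered at $x$ are constrained. If the inequality holds for $r'\le r_0$, as in Kpotufe (2011), then it holds for all radii with constant $C_0/\mu(B(x,r_0))$. Examples include smooth manifolds with densities bounded above and below, and their finite mixtures and products. The homogeneity condition of KLS asks for the inequality at a single outer radius $r'$. Proposition 2 shows that the difference matters for trees.

## 3 Assumptions

**Assumption 1.** The measure $\mu$ is supported in $B(x,\Delta)$, has no atom at $x$, and is $(C_0,d)$-doubling at $x$.

Write $\theta_0=\theta(x)$, $m(x';\theta)=\mathbf E[\psi(Z;\theta)\mid X=x']$ and $\Sigma(x')=\operatorname{Var}(\psi(Z;\theta_0)\mid X=x')$.

**Assumption 2.** The loss $\ell(z;\cdot)$ is convex on $\mathbb R^p$ with subgradient $\psi(z;\cdot)$. There are $L,\lambda>0$ and a symmetric matrix $M_0$ with $\lambda I\preceq M_0\preceq LI$ such that, for all $z$, all $x'$ and $\|\theta-\theta_0\|\le1$:

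1. $\|\psi(z;\theta)\|\le L$ and $\mathbf E[\|\psi(Z;\theta)-\psi(Z;\theta_0)\|^2\mid X=x']\le L\|\theta-\theta_0\|$.
2. $\|m(x';\theta)-m(x;\theta)\|\le L\|x'-x\|$ and $\|m(x;\theta)-M_0(\theta-\theta_0)\|\le L\|\theta-\theta_0\|^2$.
3. $\|\Sigma(x')-\Sigma(x)\|\le L\|x'-x\|$ and $\Sigma(x)\succeq\lambda I$.

These conditions parallel those of KLS, with convexity of the loss in place of a bracketing bound. They allow non-smooth scores, such as that of quantile regression.

## 4 Guarantees for a single tree

In this section $S$ is fixed and only the cuts are random. The analysis rests on three properties of the cut measure, proved in Appendix B.

**Lemma 1.** Let $A$ have diameter $R>0$, and let $c\in A$ and $x\in\mathbb R^D$.

1. The cuts separating $y,z\in A$ have $\nu_A$-measure at least $\|y-z\|^2/(16R^2)$.
2. If $\|x-c\|\le R$, the cuts separating $x$ from $c$ have measure at most $2\|x-c\|/R$.
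3. If a group $Q$ contains $c$, the cuts separating $x$ from every point of $Q$ have measure at most $\|x-c\|^2/(2p_QR^2)$.

Thus losing one neighbor is a first-order event, while losing a whole group is a second-order event.

Put $N^+(r)=\max\{1,N(x,r)\}$. For $\Lambda,d\ge1$, we say that $S$ has *$(\Lambda,d)$-growth at $x$* if $N^+(r')\le\Lambda(r'/r)^dN^+(r)$ for all $0<r\le r'$.

**Theorem 1 (Moments of the leaf distance).** Let $S$ have $(\Lambda,d)$-growth at $x$, and let the rule be $\kappa$-admissible. For every $1\le q<q_d$ there is $C_1=C_1(q,d,\kappa)$ such that
$$\mathbf E\rho^q\le C_1\Lambda^{C_1}\rho_0^q .$$
Moreover, $\mathbf E\rho\le C\kappa^4(d+\log\Lambda)^5\rho_0$.

Neither bound depends on $D$ or on the size of $S$. The proof is in Appendix C.

To see where $q_d$ comes from, let $\rho_0=1$. At a node of diameter $R\ge u$, the group of radius about $u$ near $x$ has weight at least about $(u/R)^d$. By Lemma 1, the cuts that move the nearest remaining point beyond distance $u$ have measure at most about
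$$\min\{R^{-1},\ R^{-2}(R/u)^d\}.$$
The worst diameter is $R\approx u$ when $d\le2$ and $R\approx u^{d/(d-1)}$ when $d>2$. In both cases the value is $u^{-q_d}$.

## 5 Main theorem: adaptivity of axis-aligned forests

All results in this section are proved in Appendix D.

### 5.1 The optimal shrinkage of a tree

**Theorem 2 (Shrinkage, upper bound).** Let Assumption 1 hold, let the rule be $\kappa$-admissible, and let $s\ge2$. Then
$$\epsilon(s)\le C\kappa^4(d+\log C_0)^5\,\epsilon_{\rm NN}(\lfloor s/2\rfloor),\qquad \epsilon_{\rm NN}(s)\le\Delta(C_0/s)^{1/d}.$$
For every $1\le q<q_d$ there is $C_2=C_2(q,d,C_0,\kappa)$ such that
$$(\mathbf E\rho^q)^{1/q}\le C_2\Delta s^{-1/d},\qquad \epsilon(s,\delta)\le C_2\Delta s^{-1/d}\delta^{-1/q}\quad(0<\delta<1).$$

**Theorem 3 (Shrinkage, lower bound).** For each integer $d\ge1$ there are $C_0,c>0$ such that the following hold for every tree rule.

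1. For every $t\ge1$ there are $s$ and an instance of Assumption 1 with
$$\Pr(\rho>t\Delta s^{-1/d})\ge c\,t^{-q_d}.$$
If $d\ge2$, one can take $D=2d$.
2. For arbitrarily large $s$ there is an instance of Assumption 1 with $\Pr(\rho>c\Delta)\ge c\,s^{-2/d}$.

By part 1, no rule guarantees $\epsilon(s,\delta)=O(\Delta s^{-1/d}\delta^{-a})$ with $a<1/q_d$. By Theorem 2, ours does so for every $a>1/q_d$. We do not settle the endpoint, or optimality for non-integer $d$.

The normality theorem of KLS (their Theorem 2) assumes $\epsilon(s,\eta(s)^2)\to0$. Symmetric kernels have $\eta(s)\le1/s$. Part 2 therefore shows that, for $d\ge2$, no symmetric tree rule meets this hypothesis uniformly in $D$. We prove normality without it.

### 5.2 Estimation and asymptotic normality

**Lemma 2 (Incrementality).** Under the hypotheses of Theorem 2, let $V=s\,\mu(B(x,\rho))$. Then $\Pr(V>z)\to0$ as $z\to\infty$, at a rate depending only on $(d,C_0,\kappa)$. Consequently $c/s\le\eta(s)\le1/s$ for some $c=c(d,C_0,\kappa)>0$.

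In the next theorem, $D$, the law of $Z$, the target and the admissible rule may all change with $n$. The constants $d,C_0,\Delta,\kappa,p,L,\lambda$ stay fixed.

**Theorem 4 (Estimation and normality).** Let Assumptions 1 and 2 hold. Grow $T\ge n/s$ trees with a $\kappa$-admissible rule, where $s\to\infty$ and $s/n\to0$. Then
$$\|\hat\theta-\theta(x)\|=O_P\big(s^{-1/d}+\sqrt{s/n}\big),$$
which is $O_P(n^{-1/(d+2)})$ for $s\asymp n^{d/(d+2)}$. Both $(n/s)\|w\|^2$ and its reciprocal are $O_P(1)$.

Suppose also that $\epsilon_{\rm NN}(\lfloor s/2\rfloor)=o(\sqrt{s/n})$, as is the case when $s/n^{d/(d+2)}\to\infty$. Then for every unit vector $\beta$,
$$\frac{\langle\beta,\hat\theta-\theta(x)\rangle}{\sigma_\beta\,\|w\|}\to_d\mathsf N(0,1),\qquad \sigma_\beta^2=\beta^\top M_0^{-1}\Sigma(x)M_0^{-1}\beta .$$

**Plug-in confidence intervals.** The norm $\|w\|$ can be read off the fitted forest, and it accounts for the finite number of trees. Any consistent estimate $\hat\sigma_\beta$ therefore gives an asymptotically exact normal interval with standard error $\hat\sigma_\beta\|w\|$.

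### 5.3 Adaptive choice for $s$

Theorem 2 compares trees directly with nearest neighbors, so the selection device of KLS carries over. Take a separate sample of $n$ covariates. Let $H(t)$ be the distance from $x$ to its nearest neighbor, averaged over all subsets of size $t$. Put $G(t)=\Delta\sqrt{2t\log n/n}$ and $\hat t=\min\{t:H(t)\le2G(t)\}$.

**Proposition 1.** Under Assumptions 1 and 2, the normal limit of Theorem 4 holds with $s=2\hat t\lceil\log^2n\rceil$ and $T\ge n/s$. The standard error is $O_P(n^{-1/(d+2)}\log n)$.

### 5.4 Two obstacles to adaptivity

Wager and Athey (2018) require *$\alpha$-regular* trees, in which each split leaves at least a fraction $\alpha$ of the node's points on each side. Our rule allows very uneven splits, and this is necessary.

**Theorem 5 (Regular forests do not adapt).** Fix an integer $d\ge2$, $\alpha\in(0,1/2]$ and $\zeta>0$. There are $C_3,c>0$ such that for every $n\ge2$ there is a regression model with these properties:

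- $D\le C_3\log n$, $|Y|\le1$, and $\theta(\cdot)$ is $1$-Lipschitz.
- The support has diameter at most $2$, and $r^d/C_3\le\mu(B(x,r))\le C_3r^d$ for all $x$ in it and all $r\le2$.
- Every average $\hat\theta(\cdot)$ of $\alpha$-regular trees, each grown on at most $n$ points and with leaf values in $[-1,1]$, satisfies $\int|\hat\theta-\theta|\,d\mu\ge c\,n^{-\zeta}$.

The bound holds for every data set and every splitting criterion. In the same models, Theorem 4 gives the rate $n^{-1/(d+2)}$ at every point of the support.

**Proposition 2 (Homogeneity alone is not enough).** Fix $d\ge1$. For every tree rule and all large $s$, there are $x$ and $\mu$, supported in $B(x,1)$, such that $\mu(B(x,r))\ge(r/2)^d$ for $r\le1$ and
$$\epsilon(s)\ge c\,s^{-1/d}\sqrt{\log s},$$
where $c>0$ is absolute.

These measures satisfy the condition of KLS, and nearest neighbors attain $O(s^{-1/d})$ on them.

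## References

- S. Athey, J. Tibshirani and S. Wager (2019). Generalized random forests. *Ann. Statist.* 47.
- J. Bettinger, F. Portier and A. Saumard (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
- M. Cattaneo, J. Klusowski and W. Underwood (2023). Inference with Mondrian random forests. arXiv:2310.09702.
- M. Charikar and L. Hu (2022). Near-optimal explainable $k$-means for all dimensions. *SODA*. arXiv:2106.15566.
- S. Dasgupta and Y. Freund (2008). Random projection trees and low dimensional manifolds. *STOC*.
- S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian (2020). Explainable $k$-means and $k$-medians clustering. *ICML*.
- S. Dasgupta and K. Sinha (2013). Randomized partition trees for exact nearest neighbor search. arXiv:1302.1948.
- H. Esfandiari, V. Mirrokni and S. Narayanan (2022). Almost tight approximation algorithms for explainable clustering. *SODA*.
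- N. L. Hjort and D. Pollard (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
- K. Khosravi, G. Lewis and V. Syrgkanis (2019). Non-parametric inference adaptive to intrinsic dimension. arXiv:1901.03719.
- S. Kpotufe (2011). $k$-NN regression adapts to local intrinsic dimension. *NeurIPS*.
- S. Kpotufe and S. Dasgupta (2012). A tree-based regressor that adapts to intrinsic dimension. *J. Comput. System Sci.* 78.
- K. Makarychev, I. Papanikolaou and L. Shan (2025). Dynamic algorithm for explainable $k$-medians clustering under $\ell_p$ norm. arXiv:2512.01150.
- K. Makarychev and L. Shan (2021). Near-optimal algorithms for explainable $k$-medians and $k$-means. *ICML*. arXiv:2107.00798.
- J. Mourtada, S. Gaïffas and E. Scornet (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.
- E. O'Reilly and N. M. Tran (2021). Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.
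- D. Ritzwoller and V. Syrgkanis (2024). Order-explicit linearization of high-dimensional $U$-statistics. arXiv:2405.07860.
- N. Verma, S. Kpotufe and S. Dasgupta (2009). Which spatial partition trees are adaptive to intrinsic dimension? *UAI*.
- S. Wager and S. Athey (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.
- Y. Zhang, W. Ji and J. Bradic (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.

## Appendix A: Related work

Axis-aligned forests with minimax rates in the ambient dimension are due to Mourtada et al. (2020) and Zhang et al. (2024). Cattaneo et al. (2023) develop inference for Mondrian forests, and Ritzwoller and Syrgkanis (2024) develop simultaneous inference under shrinkage and incrementality conditions. Bettinger et al. (2026) show that regular random-split trees produce badly shaped cells with positive probability. Theorem 5 is a risk bound for whole forests and allows any splitting criterion.

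Work on trees and intrinsic dimension has mostly used oblique cuts (Dasgupta and Freund, 2008; Verma et al., 2009; Kpotufe and Dasgupta, 2012; Dasgupta and Sinha, 2013). O'Reilly and Tran (2021) obtain rates for random tessellation forests when the data lie in a linear subspace. Dasgupta and Freund observed that data on the coordinate axes force axis-aligned trees to be deep. The proof of Theorem 5 iterates a version of their example and places a parity function on it.

Trees with one prescribed point per leaf are the subject of explainable clustering (Dasgupta et al., 2020). The published bounds that we know depend on the number of points, or on the ambient dimension as in Esfandiari et al. (2022). We take several ideas from this literature.

- With the anchor as its only group, Algorithm 1 is essentially the Euclidean $k$-medians distribution of Makarychev and Shan (2021). With equally weighted singletons it corresponds to their terminal embedding. Tracking the nearest surviving point is also their idea, and Lemma 3 is a local version of their Claim 4.4.
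- Charikar and Hu (2022) forbid thresholds that would reassign a point too far, using a volume argument in the ambient space. The point set (II) in Appendix D.2 follows their lower bound for $k$-means.
- Proposition 2 adapts the codeword lower bound of Dasgupta et al. (2020).

The new ingredient in the rule is to protect the faces of clusters at every scale, in proportion to their mass. Combined with a count of successive reassignments, this gives the exponent $q_d$ from a hypothesis at the target alone.

## Appendix B: Proof of Lemma 1

*Part 1.* Each group contributes two intervals of length $2p_Qu$ to the set $\{\tau:g_j(\tau)<u\}$. That set therefore has length at most $8u$. The integral of $g_j$ over any interval of length $b$ is then at least $\int_0^\infty(b-8u)_+\,du=b^2/16$. Apply this to the interval between $y_j$ and $z_j$, and sum over $j$.

*Part 2.* The anchor gives $g_j(\tau)\le|\tau-a_j|$. By convexity of this bound and Cauchy–Schwarz, the measure is at most
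$$\frac1{2R^2}\sum_j|x_j-c_j|\big(|x_j-a_j|+|c_j-a_j|\big)\le\frac{\|x-c\|(2R+R)}{2R^2}.$$

*Part 3.* If $(j,\tau)$ separates $x$ from all of $Q$, then $x_j$ lies outside $[\min_Qy_j,\max_Qy_j]$, and $\tau$ lies between $x_j$ and the nearer endpoint $e_j$. Since $c\in Q$, we have $|x_j-e_j|\le|x_j-c_j|$. Integrate $g_j(\tau)\le|\tau-e_j|/p_Q$ between $e_j$ and $x_j$, and sum over $j$. ∎

## Appendix C: Proof of Theorem 1

If $\rho_0=0$ then $\rho=0$. Otherwise rescale so that $\rho_0=1$. Letting $r\uparrow1$ in the growth condition gives
$$N(x,r')\le\Lambda(r')^d\qquad(r'\ge1).\tag{1}$$
Put $\bar d=d+\log\Lambda$ and $\omega=\kappa^2\bar d$.

Let $S=A_0\supset A_1\supset\cdots$ be the nodes on the path of $x$, and let $\mathcal F_k$ be generated by the first $k$ cuts on this path. Write
$$R_k=\operatorname{diam}A_k,\qquad\rho_k=\operatorname{dist}(x,A_k),\qquad h_k=1/|\nu_{A_k}|,$$
with $h_k=0$ at the leaf. Given $\mathcal F_k$, the next cut lies in a set $E$ with probability between $h_k\nu_{A_k}(E)/\kappa$ and $\kappa h_k\nu_{A_k}(E)$. All points of the leaf coincide, so the last value of $\rho_k$ is $\rho$.

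We view $h_k$ as the time spent at node $A_k$, and first bound the time spent at each scale.

**Lemma 3.** For a stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable $r\ge1/2$,
$$\mathbf E\Big[\sum_{k\ge\sigma}h_k\,1\{r\le R_k<2r,\ \rho_k\le R_k\}\ \Big|\ \mathcal F_\sigma\Big]\le C\kappa\bar d\log(4r).$$

*Proof.* Let $\sigma'$ be the first $k\ge\sigma$ at which the indicator is one. If there is none, the sum is zero. Let $P_k$ count the pairs in $A_k$ at distance at least $r$. Since $A_{\sigma'}\subseteq B(x,4r)$, inequality (1) gives $\log(1+P_{\sigma'})\le C\bar d\log(4r)$.

For $k\ge\sigma'$ we have $R_k<2r$. By Lemma 1(1), the next cut separates each counted pair with probability at least $h_k/(64\kappa)$. When $P_k\ge1$, concavity of the logarithm gives
$$\mathbf E[\log(1+P_{k+1})\mid\mathcal F_k]\le\log(1+P_k)-\frac{h_k}{64\kappa}\cdot\frac{P_k}{1+P_k}\le\log(1+P_k)-\frac{h_k}{128\kappa}.$$
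The indicator forces $P_k\ge1$, so summing over $k\ge\sigma'$ proves the claim. ∎

**Lemma 4.** Let $1<q<q_d$ and $\gamma=q-d(q-1)\in(0,1]$. Let $A$ have diameter $R$, let $\xi=\operatorname{dist}(x,A)$, and let $u\ge20$. Denote by $J_u$ the set of cuts splitting $A$ after which $x$ is farther than $u\xi$ from all sample points of its child. Then $J_u$ is empty unless $y:=R/(u\xi)>1/2$, and in that case
$$\nu_A(J_u)\le C\Lambda^{q-1}u^{-q}\,y^{-\gamma}\log^2(4y).$$

*Proof.* The first claim holds because $A\subseteq B(x,\xi+R)$. Suppose $y>1/2$, and let $c\in A$ be nearest to $x$. Choose $l$ with $u\xi/10<r_l\le u\xi/5$. Then $l\ge1$, $2^l<10y$ and $\xi\le r_l/2$.

By the order of the scan, $c$ is within $2r_l$ of a kept point $c'$ with
$$N(c',r_l)\ge N(c,r_l)\ge N(x,r_l/2)\ge1 .$$
The group $Q$ of $c'$ contains $c$ and lies in $B(x,\xi+4r_l)\subseteq B(x,u\xi)$. The balls of radius $r_l$ around the kept points are disjoint and lie in $B(x,2R)$. Hence
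$$\frac1{p_Q}\le l(l+1)\frac{N(x,2R)}{N(x,r_l/2)}\le l(l+1)\,\Lambda\,(40y)^d .$$

Every cut in $J_u$ separates $x$ from all of $Q$. Parts 2 and 3 of Lemma 1 give
$$\nu_A(J_u)\le\min\Big\{\frac2{uy},\ \frac{l(l+1)\Lambda(40y)^d}{2u^2y^2}\Big\}.$$
Bound the minimum by the geometric mean with exponents $2-q$ and $q-1$. Since $d(q-1)<2$ and $l\le C\log(4y)$, the result follows. ∎

Call each increase of $\rho_k$ a *jump*. Put $\sigma_0=0$. Let $\sigma_i$ be the index just after the $i$th jump, or the index of the leaf if there are fewer than $i$ jumps. Put $\xi_i=\rho_{\sigma_i}$, so that $\xi_0=1$.

**Size of one jump.** Let $1<q<q_d$ and $u\ge20$. We have
$$\Pr(\xi_{i+1}>u\xi_i\mid\mathcal F_{\sigma_i})\le\kappa\,\mathbf E\Big[\sum_{\sigma_i\le k<\sigma_{i+1}}h_k\,\nu_{A_k}(J_u)\ \Big|\ \mathcal F_{\sigma_i}\Big].$$
In this sum $\rho_k=\xi_i$. Group the nonzero terms according to $R_k\in[2^{b-1}u\xi_i,\,2^bu\xi_i)$, $b\ge0$. By Lemmas 3 and 4, block $b$ contributes at most
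$$C\omega\Lambda^{q-1}u^{-q}\,2^{-\gamma b}(b+1)^3\log(2u\xi_i).$$
Summing over $b$ gives
$$\Pr(\xi_{i+1}>u\xi_i\mid\mathcal F_{\sigma_i})\le C\gamma^{-4}\omega\Lambda^{q-1}u^{-q}\log(2u\xi_i).\tag{2}$$
After enlarging $C$, this holds for all $u\ge1$.

Let $1\le a<a'<q_d$. Integrating (2) with $q=a'$ yields
$$\mathbf E[\xi_{i+1}^a\mid\mathcal F_{\sigma_i}]\le C'\Lambda^2\xi_i^a\log(2\xi_i)\le C''\Lambda^2\xi_i^{a'},$$
with constants depending on $a,a',d,\kappa$. Iterating along $m$ increasing exponents below $q_d$, we obtain
$$\mathbf E\,\xi_m^a\le C(a,m,d,\kappa)\,\Lambda^{2m}\qquad(1\le a<q_d).\tag{3}$$

**Number of jumps.** Let $t\ge2$ and suppose $\xi_i\le t/2$. A jump requires a cut that separates $x$ from a fixed nearest point. Apply Lemma 1(2) and Lemma 3 to the blocks $R_k\in[2^{b-1}t,2^bt)$, $b\ge0$. Given $\mathcal F_{\sigma_i}$, the probability that the next jump occurs at a node of diameter at least $t/2$ is at most
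$$\sum_{b\ge0}\kappa\cdot\frac{2\xi_i}{2^{b-1}t}\cdot C\kappa\bar d\log(2^{b+1}t)\le\frac{C\omega\,\xi_i\log t}{t}.\tag{4}$$

Now let $1\le v\le t/2$, and suppose that $\rho>t$ and $\xi_m\le v$. Then there are at least $m+1$ jumps. Each of the first $m+1$ occurs at a node containing both the final point and a point within $v$ of $x$. Such a node has diameter at least $t/2$. Applying (4) successively, starting from $\xi_0=1$, gives
$$\Pr(\rho>t)\le\Pr(\xi_m>v)+(C\omega\log t)^{m+1}\frac{v^m}{t^{m+1}}.\tag{5}$$

**Conclusion.** Given $q<q_d$, choose $a\in(q,q_d)$ and $\varepsilon\in(0,1/2)$ with $a(1-\varepsilon)>q$. For $t\ge4$ take $v=t^{1-\varepsilon}/2$ and $m=\lceil2/\varepsilon\rceil$. By (3) and (5),
$$\Pr(\rho>t)\le C'\Lambda^{2m}t^{-a(1-\varepsilon)}+(C\omega\log t)^{m+1}t^{-3}.$$
Integrating against $qt^{q-1}dt$ proves the first claim.

For the second claim, note that $S$ also has $(\Lambda,\bar d)$-growth. Use (2) with $\bar d$ in place of $d$, which at most doubles $\omega$, and with $q=1+1/(2\bar d)$. Then $\gamma\ge1/2$ and $\Lambda^{q-1}\le e^{1/2}$. Taking $m=1$ and $v=t^{1-1/(4\bar d)}/2$ in (5) gives
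$$\Pr(\rho>t)\le C\omega^2\,t^{-1-1/(8\bar d)}\log^2t\qquad(t\ge4).$$
Hence $\mathbf E\rho\le C\omega^2\bar d^{\,3}=C\kappa^4\bar d^{\,5}$. ∎

## Appendix D: Proofs of Section 5

### D.1 Proof of Theorem 2

Let $F(r)=\mu(B(x,r))$. Represent $\|X_i-x\|=F^{-1}(U_i)$ with i.i.d. uniform $U_i$. Then $N(x,r)=n_s(F(r))$, where $n_s(u)=\#\{i\le s:U_i\le u\}$. Define
$$W=\sup_{0\le u\le1}\max\Big\{\frac{1\vee n_s(u)}{1\vee su},\ \frac{1\vee su}{1\vee n_s(u)}\Big\}.$$

Let $z\ge8$. If the first ratio exceeds $z$, then $n_s(1\wedge2^b/s)>z2^{b-1}$ for some integer $b\ge0$. If the second does, then $n_s(2^b/s)<2^b/4$ for some $b$ with $z/2<2^b\le s$. Chernoff's bounds and a sum over $b$ give $\Pr(W>z)\le Ce^{-z/C}$.

By Definition 2, $S$ has $(\Lambda,d)$-growth at $x$ with $\Lambda=C_0W^2$. Each bound in Theorem 1 has the form $\mathbf E[\rho^q\mid S]\le\phi(\Lambda)\rho_0^q$. By Cauchy–Schwarz,
$$\mathbf E\rho^q\le\int_0^\Delta qr^{q-1}\,\mathbf E[\phi(\Lambda)1\{\rho_0>r\}]\,dr\le\|\phi(\Lambda)\|_{L^2}\int_0^\Delta qr^{q-1}(1-F(r))^{s/2}\,dr .$$

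For $q=1$, the last integral is at most $\epsilon_{\rm NN}(\lfloor s/2\rfloor)$, and the tail of $W$ gives $\|\phi(\Lambda)\|_{L^2}\le C\kappa^4(d+\log C_0)^5$. For general $q<q_d$, this norm is bounded in terms of $q,d,C_0,\kappa$.

Finally, $F(r)\ge(r/\Delta)^d/C_0$ for $r\le\Delta$. So for every $k>0$,
$$\int_0^\Delta qr^{q-1}(1-F(r))^k\,dr\le\Gamma(1+q/d)\,\Delta^q(C_0/k)^{q/d}.$$
This proves the bounds on $\epsilon_{\rm NN}$ and $\mathbf E\rho^q$. Markov's inequality gives the bound on $\epsilon(s,\delta)$. ∎

### D.2 Proof of Theorem 3

Constants in $\asymp$ depend only on $d$. For an integer $h\ge8$, consider two sets $G\subset\mathbb Z^m$.

- **(I)** Let $m=h^2$, $G=\{(0,\dots,0),(1,\dots,1)\}$ and $r=h$.
- **(II)** For $d\ge2$, let $m=d$, $r=h^{d-1}/2$ and $G=\Phi\{0,\dots,h-1\}^d$. Here $\Phi=\sum_{k=0}^{d-1}h^{d-1-k}\Pi^k$ and $\Pi$ is the cyclic shift of coordinates.

In (II), each coordinate of $\Phi a$ is the base-$h$ number whose digits are a rotation of $a$. It therefore takes every value in $\{0,\dots,h^d-1\}$. Also $\|h^{1-d}\Phi-I\|\le1/(h-1)$, so $r\|v\|\le\|\Phi v\|\le3r\|v\|$ for all $v$.

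Thus, in both cases, distinct points of $G$ are at least $r\ge4$ apart, and each coordinate takes consecutive integer values on $G$.

**The measures.** Let $\mu_0$ be uniform on $G\times[0,r]^d\subset\mathbb R^{m+d}$, and let $s=\lceil|G|r^d\rceil$. For $g\in G$ and $j\le m$, with $e_j$ the $j$th basis vector, put
$$x_{g,j}=(g+e_j,\,0),\qquad \mu_{g,j}=\Big(1-\frac1s\Big)\mu_0+\frac1s\operatorname{Unif}\big(\{g+e_j\}\times[0,1]^d\big).$$
All outcomes are zero. Let $\Delta$ be the largest distance from $x_{g,j}$ to the support. Then $\Delta\asymp h$ in (I) and $\Delta\asymp h^d$ in (II), so $\Delta\asymp s^{1/d}$ in both.

We claim that $s\,\mu_{g,j}(B(x_{g,j},u))\asymp u^d$ for $0<u\le\Delta$. Under $s\mu_{g,j}$, every cube has density $\asymp1$ with respect to $d$-dimensional volume. For $u\le r$, boundedly many cubes meet the ball, which gives the upper bound. The lower bound comes from the small cube when $u\le2$, and from the cube over $g$ when $2\le u\le r$. For $u\ge r$, the ball meets $O((u/r)^d)$ cubes. It contains a fixed fraction of each cube over a point within $u/2$ of $g$, and there are $\asymp(u/r)^d$ of these. This proves the claim, so Assumption 1 holds with $C_0$ depending only on $d$.

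**Every tree fails at some target.** Consider any tree grown on points of $G\times[0,r]^d$. The targets $x_{g,j}$ share their last $d$ coordinates. They follow a common path until they reach a leaf or a cut on one of the first $m$ coordinates.

If they reach a leaf, it contains a sample point over some $g'\in G$. Choose any $g\ne g'$ and any $j$.

If they reach a cut $(j,\tau)$, both children contain sample points, so some $g\in G$ has $g_j=\lfloor\tau\rfloor$. The cut separates $x_{g,j}$ from the whole cube over $g$.

In either case the leaf of $x_{g,j}$ contains a sample point at distance at least $r-1$. Hence some fixed pair $(g,j)$ has this property with probability at least $1/(m|G|)$ under sampling from $\mu_0$. A sample from $\mu_{g,j}$ avoids the small cube with probability $(1-1/s)^s\ge1/4$, and is then a sample from $\mu_0$. So under $\mu_{g,j}$,
$$\Pr(\rho\ge r-1)\ge\frac1{4m|G|}.$$

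The right side is $\asymp r^{-2}$ in (I) and $\asymp r^{-d/(d-1)}$ in (II). Since $\Delta s^{-1/d}\asymp1$, for each $t\ge1$ we can choose $h$ with $r-1>t\Delta s^{-1/d}$ and $r\asymp t$. Part 1 follows from (I) when $d=1$ and from (II) when $d\ge2$. In (I) we also have $r\asymp\Delta\asymp s^{1/d}$, which gives part 2. ∎

### D.3 Proof of Lemma 2

There is no atom at $x$, so $\rho_0>0$ almost surely. The ball $B(x,\rho_0/2)$ contains no sample point, so $sF(\rho_0/2)\le W$ in the notation of D.1. Doubling gives
$$V\le C_0W(2\rho/\rho_0)^d .$$
Theorem 1 and the tail of $W$ bound the means of $W$ and $\rho/\rho_0$ in terms of $(d,C_0,\kappa)$. Markov's inequality proves the first claim.

Let $E_z=\{y:sF(\|y-x\|)\le z\}$. Since $F(F^{-1}(U))\ge U$, we have $\mu(E_z)\le z/s$. The points in the leaf of $x$ belong to $E_z$ exactly when $V\le z$. Choose $z$ with $\Pr(V\le z)\ge1/2$. By symmetry and Cauchy–Schwarz,
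$$\frac1{2s}\le\mathbf E\big[K(x,X_1,S)1\{X_1\in E_z\}\big]\le\sqrt{\eta(s)\,z/s}.$$
Thus $\eta(s)\ge1/(4zs)$. Also $\eta(s)\le\mathbf EK(x,X_1,S)=1/s$. ∎

### D.4 Proof of Theorem 4

**The weights.** Given the data, $w_i$ is the average of $T$ i.i.d. variables in $[0,1]$. Their mean $\bar w_i$ satisfies $\bar w_i\le s/n$ and $\sum_i\bar w_i=1$. The second and third conditional moments of $w_i$ are at most $\bar w_i^2+\bar w_i/T$ and $\bar w_i^3+3\bar w_i^2/T+\bar w_i/T^2$. Since $T\ge n/s$,
$$\mathbf E\|w\|^2\le2s/n,\qquad\mathbf E\sum_iw_i^3\le5(s/n)^2.\tag{6}$$

The expected total weight outside $E_z$ is $\Pr(V>z)$, and the expected number of observations in $E_z$ is at most $zn/s$. When $E_z$ carries at least half of the weight, Cauchy–Schwarz gives $\|w\|^{-2}\le4\,\#\{i:X_i\in E_z\}$. Lemma 2 and Markov's inequality now show that
$$\|w\|^{-2}=O_P(n/s).\tag{7}$$
Finally, $b:=\sum_iw_i\|X_i-x\|$ has mean $\epsilon(s)$, which is $O(s^{-1/d})$ by Theorem 2.

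**Linearization.** Let $\mathcal G$ be generated by the covariates, the sub-samples and the trees. Given $\mathcal G$, the $Z_i$ are independent and have their conditional laws given $X_i$. Put $\Psi(\theta)=\sum_iw_i\psi(Z_i;\theta)$. Bounding conditional means and variances by Assumption 2 and using (6), we get
$$\mathbf E\|\Psi(\theta_0)\|\le L\epsilon(s)+L\sqrt{2s/n},\tag{8}$$
and, for $\|u\|\le1$,
$$\mathbf E\|\Psi(\theta_0+u)-\Psi(\theta_0)-M_0u\|\le2L\epsilon(s)+L\|u\|^2+\sqrt{2L\|u\|s/n}.\tag{9}$$

Let $a_n\to0$ satisfy $\epsilon(s)=o(a_n)$ and $\sqrt{s/n}=O(a_n)$. For each fixed $v\in\mathbb R^p$, (9) gives
$$\begin{aligned}a_n^{-2}\sum_iw_i\big[\ell(Z_i;\theta_0+a_nv)-\ell(Z_i;\theta_0)\big]&=a_n^{-1}\int_0^1\langle v,\Psi(\theta_0+ta_nv)\rangle\,dt\\&=\langle v,\Psi(\theta_0)/a_n\rangle+\tfrac12v^\top M_0v+o_P(1).\end{aligned}$$

We use the Basic Corollary of Hjort and Pollard (1993). Suppose random convex functions equal $\langle v,U_n\rangle+\frac12v^\top Mv+o_P(1)$ at each $v$, where $M$ is positive definite and $U_n=O_P(1)$. Then their minimizers equal $-M^{-1}U_n+o_P(1)$.

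Here $U_n=\Psi(\theta_0)/a_n$ is $O_P(1)$ by (8). Passing to subsequences along which $M_0$ converges, we conclude that
$$\hat\theta-\theta_0=-M_0^{-1}\Psi(\theta_0)+o_P(a_n).\tag{10}$$
By (8) and (10), $\hat\theta-\theta_0=o_P(a_n)$ for every $a_n\to0$ with $a_n/(s^{-1/d}+\sqrt{s/n})\to\infty$. This is equivalent to the stated rate.

**Normality.** Under the additional hypothesis, Theorem 2 gives $\epsilon(s)=o(\sqrt{s/n})$. So (10) holds with $a_n=\sqrt{s/n}$. Let $\varepsilon_i=\beta^\top M_0^{-1}(\psi(Z_i;\theta_0)-m(X_i;\theta_0))$. Since $\|\sum_iw_im(X_i;\theta_0)\|\le Lb$, relations (7) and (10) give
$$\langle\beta,\hat\theta-\theta_0\rangle=-\sum_iw_i\varepsilon_i+o_P(\|w\|).$$

Given $\mathcal G$, the $\varepsilon_i$ are independent, centered and bounded by $2L/\lambda$. The conditional variance of the sum differs from $\sigma_\beta^2\|w\|^2$ by at most a constant times
$$\sum_iw_i^2\|X_i-x\|\le\Big(\Delta\,b\sum_iw_i^3\Big)^{1/2}=o_P(s/n).$$
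Also $\sigma_\beta^2\ge\lambda/L^2$. By (6) and (7), the Lyapunov ratio $\sum_iw_i^3/\|w\|^3$ is $O_P(\sqrt{s/n})$. The Berry–Esseen inequality, applied given $\mathcal G$, and bounded convergence finish the proof. ∎

### D.5 Proof of Proposition 1

The argument is that of KLS. The statistic $H(t)$ is a $U$-statistic of order $t$ with mean $\epsilon_{\rm NN}(t)$ and kernel in $[0,\Delta]$. Hoeffding's inequality for $U$-statistics gives
$$\Pr\big(|H(t)-\epsilon_{\rm NN}(t)|>G(t)\big)\le2\exp\big(-2\lfloor n/t\rfloor G(t)^2/\Delta^2\big)\le2n^{-2}.$$
With probability at least $1-2/n$, none of these deviations occurs. On that event,
$$\epsilon_{\rm NN}(\hat t)\le3G(\hat t),\qquad\hat t\le\min\{t:\epsilon_{\rm NN}(t)\le G(t)\}=O(n^{d/(d+2)}).$$
It follows that $s\to\infty$, that $\sqrt{s/n}=O(n^{-1/(d+2)}\log n)$, and that
$$\epsilon_{\rm NN}(s/2)\le3G(\hat t)=O\big(\sqrt{s/(n\log n)}\big).$$
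Theorem 4 holds along every deterministic sequence with these properties. We may therefore apply it conditionally on the separate sample. ∎

### D.6 Proof of Theorem 5

An $\alpha$-regular tree on at most $n$ points has depth at most $k=\lceil\alpha^{-1}\log n\rceil$. Choose an even integer $h$ with $8e\,h^{1-d}\log h\le\alpha\zeta$, which is possible because $d\ge2$. Put $M=h^d$ and $J=\lceil8ekh/M\rceil$.

**The model.** Let the labels $I_1,\dots,I_J$ be uniform on $\{1,\dots,M\}$ and let $U$ be uniform on $[0,1]^d$, all independent. Define
$$X=\big(h^{-1}e_{I_1},\ \dots,\ h^{-J}e_{I_J},\ h^{-J}U/\sqrt d\big)\in\mathbb R^{JM+d}.$$
Then $D=O(\log n)$. Two points whose labels first differ at position $j$ are between $\sqrt2h^{-j}$ and $2h^{-j}$ apart. Fixing the first $j$ labels gives a set of mass $h^{-jd}$, and fixing all labels gives a $d$-dimensional cube of diameter $h^{-J}$. The bounds on $\mu(B(x,r))$ follow, with constants depending only on $d$ and $h$.

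Let $\chi=(-1)^{I_1+\dots+I_J}$ and $\theta(X)=h^{-J}\chi/2$. This function is $1$-Lipschitz on the support, so it has a $1$-Lipschitz extension. Let $Y=\theta(X)\pm1/2$ with an independent fair sign.

**Shallow trees are nearly uncorrelated with $\chi$.** Let $f$ be a tree of depth at most $k$ with values in $[-1,1]$. Given $U$, each nontrivial cut asks whether $I_j=i$ for some $j$ and $i$. Delete repeated questions, and questions about a label that has already received the answer yes.

Consider a leaf whose path has $b$ affirmative answers. For each of the other $J-b$ labels, let $a_j$ be the number of values excluded on the path. The signs $(-1)^i$, $i\le M$, sum to zero, so their sum over the remaining values is at most $a_j$ in absolute value. Since $\sum_j a_j\le k$,
$$\big|\mathbf E[\chi\,1_{\rm leaf}\mid U]\big|\le M^{-J}\prod_ja_j\le M^{-J}\binom k{J-b}.$$
A leaf is determined by the positions of its affirmative answers, so at most $\binom kb$ leaves have $b$ of them. By Vandermonde's identity,
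$$|\mathbf E[\chi f(X)]|\le M^{-J}\binom{2k}J\le\Big(\frac{2ek}{JM}\Big)^J\le(4h)^{-J}\le\frac{h^{-J}}4 .$$

The same bound holds for any average of such trees. For every fitted forest, therefore,
$$\int|\hat\theta-\theta|\,d\mu\ge\int(\theta-\hat\theta)\chi\,d\mu\ge\frac{h^{-J}}4\ge c\,n^{-8eh^{1-d}\log h/\alpha}\ge c\,n^{-\zeta}.\qquad∎$$

Ties among coordinate values play no role. Adding a sufficiently small multiple of $U_1$ to every coordinate makes all marginals continuous and leaves the argument unchanged.

### D.7 Proof of Proposition 2

Let $m=\lfloor\frac12\log_2s\rfloor$, $k=2^m$ and $a=\sqrt m\,s^{-1/d}$. Let $G$ consist of the rows of a $k\times k$ Hadamard matrix, scaled to have norm $a$. Distinct rows are $\sqrt2a$ apart.

Pick $g\in G$ uniformly, and obtain $x$ by changing the signs of $\lfloor k/m\rfloor$ uniformly chosen coordinates of $g$. Then $\|x-g\|\le2s^{-1/d}$. Let $\mu$ give mass $1/s$ to $x$ and spread the rest uniformly over $G$.

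The mass of $B(x,r)$ is at least $1/s$ for all $r$, at least $1/(2k)$ for $r\ge2s^{-1/d}$, and equal to $1$ for $r\ge2a$. For large $s$ we have $1/(2k)\ge a^d$ and $2a\le1$. So $\mu$ has the stated properties.

With probability at least $1/4$ the sample avoids the added atom. Given this event, the tree is independent of $(g,x)$. Fix such a tree. Call a row *good* if its leaf has depth less than $m$ and contains no sampled row other than itself. Leaves are nonempty, so distinct good rows have distinct leaves. There are thus at most $2^{m-1}=k/2$ good rows.

Suppose $g$ is not good. If the leaf of $g$ contains another sampled row, then every leaf contains a sampled row other than $g$. Otherwise the path of $g$ has at least $m$ cuts. They use distinct coordinates, because each coordinate takes two values and each cut splits the sample points of its node. One of these coordinates is flipped with probability at least $1-(1-m/k)^{\lfloor k/m\rfloor}\ge1/2$, and $x$ then falls in a different leaf.

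In either case, with probability at least $1/2$ the leaf of $x$ contains a sampled row other than $g$. On that event $\rho\ge\sqrt2a-2s^{-1/d}\ge a$ for large $s$. The average of $\epsilon(s)$ over $(g,x)$ is therefore at least $a/16$, and some choice of $(g,x)$ attains this bound. ∎
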